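\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[body={15.5cm,21cm}, top=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks[2]
\begin{document}

\title{Diagonally quadratic BSDE with oblique reflection:\\ a short proof by a maximum principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Luo and Zhu on existence and uniqueness of bounded solutions, with BMO martingale part, of diagonally quadratic backward stochastic differential equations with oblique reflection. As in their theorem, the switching costs are positive constants, and the terminal value is bounded and satisfies the constraint. Each component of the generator is a Lipschitz function of the value process plus a locally Lipschitz term of quadratic growth, given by the same function for all components. A maximum principle, derived from Tanaka's formula, shows that any two approximate solutions are uniformly close. This one estimate gives both the convergence of the penalized equations and uniqueness. No switching problem is used, and the costs need not satisfy the triangle inequality.
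\end{abstract}

\textbf{MSC-classification}: 60H10, 93E20.

\section{Introduction}
Let $W$ be a $d$-dimensional Brownian motion and $T>0$ a finite horizon. This paper concerns the obliquely reflected backward stochastic differential equation (RBSDE)
\begin{equation}\label{RBSDE}
\begin{cases}
Y_i(t)=\xi_i+\int_t^Tg_i(s,Y(s),Z_i(s))ds-\int_t^TdK_i(s)-\int_t^TZ_i(s)dW(s),\quad t\in[0,T],\\
Y_i(t)\leq \min\limits_{j\neq i}\{Y_j(t)+k_{i,j}\},\\
\int_0^T\Big(Y_i(s)-\min\limits_{j\neq i}\{Y_j(s)+k_{i,j}\}\Big)dK_i(s)=0,\quad i=1,\ldots,n.
\end{cases}
\end{equation}
Here $\xi$ is bounded and satisfies the constraint, and the costs $k_{i,j}$, $i\ne j$, are positive constants. The generator has the form $g_i(t,y,z)=h_i(t,y)+f(t,z)$, where $h_i$ is Lipschitz and $f$ is locally Lipschitz with quadratic growth.

Such systems come from optimal switching. For Lipschitz generators, Hu and Tang \cite{HT1} constructed a solution by penalization, and proved uniqueness by identifying $Y$ with the value of a switching problem. Hamad\`ene and Zhang \cite{HZ} treated more general constraints and generators that depend monotonically on the other components of $Y$. For constraints of switching type, Chassagneux et al.\ \cite{CEK} removed the monotonicity by a contraction argument based on the switching representation. Other domains and directions of reflection are studied in \cite{CR,BCR}.

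The quadratic case is due to Luo and Zhu \cite{LZ}, whose uniqueness theorem assumes a strict triangle inequality for the costs. Their proof starts from the solvability and comparison theorems for diagonally quadratic systems \cite{HT2,Luo}. It shows that the penalized solutions decrease and violate the constraint by $O(1/m)$, where $m$ is the penalty parameter. Convergence then follows from $L^p$ estimates under a family of equivalent measures and reverse H\"older inequalities. Uniqueness is obtained by constructing an optimal switching strategy, and a further fixed point argument allows $h_i$ to depend on all of $Y$.

We replace these arguments by one estimate. Call $(Y,Z,K)$ an $\eps$-solution if it solves the equation, violates the constraint by at most $\eps$, and $K_i$ does not increase while $Y_i$ is strictly below its barrier. We show that, for small $\eps$, any two $\eps$-solutions are within $C\eps$ of each other in the supremum norm. Hence the penalized solutions form a Cauchy sequence, and two exact solutions coincide. To prove the estimate, we apply the function $\phi(x)=x+c\eps e^{-\mu x}$, with suitable constants $c,\mu>0$, to each component of one solution. Since $\phi$ shrinks distances, the new process satisfies the constraint strictly. Since $\phi$ is convex, its It\^o correction absorbs the resulting error in $f$. A maximum principle then compares the new process with the other solution. The only result on BSDEs that we quote is the solvability of a scalar quadratic equation without reflection.

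Several ingredients are borrowed. Penalization, and the use of the triangle inequality to control the penalty, come from \cite{HT1}. The uniform $O(1/m)$ bound on the violation is from \cite{LZ}, and we give it a shorter proof. Examining a component at which a maximum is attained is classical for switching systems of PDEs, see Ishii and Koike \cite{IK} and, for penalized finite-dimensional systems, Reisinger and Zhang \cite{RZ1}. Perturbation to a strict subsolution is a device of K.~Ishii \cite{Is}, applied to penalized equations in \cite{RZ2}. Exponential changes of unknown were used for quadratic equations by Barles and Murat \cite{BM} and Kobylanski \cite{Ko}, and the change of measure by a BMO martingale goes back to Hu et al.\ \cite{HIM}. Our contribution is to combine these ideas into a direct comparison argument for \eqref{RBSDE}.

Section 2 begins with the assumptions and the main theorem. The maximum principle and the estimates are in subsection 2.1. Existence is proved in subsection 2.2 and uniqueness in subsection 2.3.

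\section{Solvability of the BSDE with oblique reflection}
We work on a complete probability space $(\Omega,\mathcal F,P)$ with the augmented filtration $(\mathcal F_t)$ of $W$, and we take $n\geq2$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the $L^\infty$-norm and $Z\cdot W$ for $\int_0^\cdot Z\,dW$. The following spaces will be used:
\begin{itemize}
\item $\mathcal S_c^\infty(\mathbb R^n)$, the Banach space of continuous adapted $\mathbb R^n$-valued processes $Y$ with $\|Y\|_{\mathcal S^\infty}:=\|\sup_{t\le T}|Y(t)|\|_\infty<\infty$;
\item $\mathcal A_c^\infty(\mathbb R^n)$, the set of $K\in\mathcal S_c^\infty(\mathbb R^n)$ with $K(0)=0$ and non-decreasing components;
\item $\mathcal H^2$, the space of predictable processes $Z$ with $E\int_0^T|Z(s)|^2ds<\infty$;
\item $BMO$, the space of martingales $Z\cdot W$ with
$\|Z\cdot W\|^2_{BMO}:=\sup_\tau\|E[\int_\tau^T|Z(s)|^2ds\,|\,\mathcal F_\tau]\|_\infty<\infty$,
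where $\tau$ runs over the stopping times with values in $[0,T]$.
\end{itemize}
Fix $\gamma>0$. Our assumptions are the following.
\begin{itemize}
\item[(A1)] For each $i$, $g_i(t,y,z)=h_i(t,y)+f(t,z)$, where $h_i(\cdot,y)$ and $f(\cdot,z)$ are progressively measurable real processes and, for $y,\bar y\in\mathbb R^n$ and $z,\bar z\in\mathbb R^d$,
\begin{align*}
&|h_i(t,y)|\leq\gamma(1+|y|),&&|h_i(t,y)-h_i(t,\bar y)|\leq\gamma|y-\bar y|,\\
&|f(t,z)|\leq\gamma(1+|z|^2),&&|f(t,z)-f(t,\bar z)|\leq\gamma(1+|z|+|\bar z|)|z-\bar z|.
\end{align*}
\item[(A2)] $k_{i,i}=0$, and $k_{i,j}>0$ for $i\neq j$.
\end{itemize}
We set $b:=\gamma\sqrt n$, $\kappa:=\min_{i\neq j}k_{i,j}>0$ and
\[
G_i(y):=\max_{j\neq i}\,(y_i-y_j-k_{i,j}),\qquad
\overline Q:=\{y\in\mathbb R^n:\ G_i(y)\leq0\text{ for all }i\}.
\]
Throughout, $\xi$ is a bounded $\mathcal F_T$-measurable random vector. The main theorem combines Theorems \ref{thm:exist} and \ref{thm:unique} below.

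\begin{theorem}\label{thm:main}
Let (A1) and (A2) hold, and let $\xi\in\overline Q$ a.s. There is exactly one solution $(Y,Z,K)$ of RBSDE \eqref{RBSDE} with
\begin{equation}\label{class}
(Y,Z\cdot W,K)\in\mathcal S_c^\infty(\mathbb R^n)\times BMO\times\mathcal A_c^\infty(\mathbb R^n).
\end{equation}
\end{theorem}

\begin{remark}
This contains Theorem 2.1 of \cite{LZ}, where $h_i$ depends only on $y_i$, and its extension, Theorem 2.4 of \cite{LZ}. Both assume in addition the strict triangle inequality for the costs. The switching representation of $Y$ in \cite{LZ} and the application to risk-sensitive control are neither used nor reproved here.
\end{remark}

Besides standard stochastic calculus, we use two known facts.
\begin{itemize}
\item[(F1)] (Kobylanski \cite{Ko}; for this form see \cite[Lemma 2.1]{HT2}.) Let $f$ be as in (A1), $\eta$ a bounded $\mathcal F_T$-measurable real random variable and $a$ a bounded progressively measurable real process. Then the scalar BSDE
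\[
U(t)=\eta+\int_t^T\big(a(s)+f(s,V(s))\big)ds-\int_t^TV(s)dW(s)
\]
has a unique solution with $(U,V\cdot W)\in\mathcal S_c^\infty(\mathbb R)\times BMO$.
\item[(F2)] (Kazamaki \cite[Theorem 2.3]{Ka}.) If $\beta\cdot W\in BMO$, then the stochastic exponential $\mathcal E(\beta\cdot W)$ is a uniformly integrable martingale.
\end{itemize}

\subsection{Maximum principle and a priori estimates}
In this subsection (A1) and (A2) are in force. Let $\mathcal B$ be the set of $U\in\mathcal S_c^\infty(\mathbb R)$ such that $dU=dA+V\,dW$, where $A$ is continuous, adapted and of finite variation, and $V\cdot W\in BMO$. For $U\in\mathcal B$, define a random signed measure $\cL U$ on $[0,T]$ by
\[
dU=-\cL U-f(t,V)dt+V\,dW.
\]
Adding a constant to $U$ does not change $\cL U$, and $\cL0=-f(t,0)dt$. The first line of \eqref{RBSDE} says that $Y_i$ has martingale part $Z_i\cdot W$ and
\begin{equation}\label{eqL}
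\cL Y_i=h_i(t,Y)dt-dK_i,\qquad Y_i(T)=\xi_i.
\end{equation}
A relation between random measures is said to hold \emph{on} a set $\Gamma\subset\Omega\times[0,T]$ if it holds a.s.\ after multiplication by $\mathbf 1_\Gamma$.

\begin{lemma}[Maximum principle]\label{lem:max}
Let $(U_r,\bar U_r)$, $r=1,\ldots,N$, be pairs of processes in $\mathcal B$, and put $M:=\max_r(U_r-\bar U_r)^+$. Let $\lambda\geq0$ be a constant and $c\geq0$ a continuous deterministic function on $[0,T]$. Suppose that, for each $r$,
\[
\cL U_r-\cL\bar U_r\leq(c(t)+\lambda M)dt\quad\text{on }\{U_r-\bar U_r=M>0\}.
\]
Then
\[
M(t)\leq e^{\lambda T}\Big(\|M(T)\|_\infty+\int_t^Tc(s)ds\Big),\qquad t\in[0,T].
\]
\end{lemma}
\begin{proof}
Let $D_r:=U_r-\bar U_r$. Let $\Gamma_r$ be the predictable set where $M>0$ and $r$ is the smallest index with $D_r=M$. For continuous semimartingales $X$ and $X'$, Tanaka's formula for $(X'-X)^+$ gives
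\[
d(X\vee X')\geq\mathbf 1_{\{X'\leq X\}}dX+\mathbf 1_{\{X'>X\}}dX',
\]
in the sense that the difference is the differential of a non-decreasing process. Applying this successively to $M=0\vee D_1\vee\cdots\vee D_N$, we get $dM\geq\sum_r\mathbf 1_{\Gamma_r}dD_r$.

Let $V_r\cdot W$ and $\bar V_r\cdot W$ be the martingale parts of $U_r$ and $\bar U_r$, and put $V:=\sum_r\mathbf 1_{\Gamma_r}V_r$ and $\bar V:=\sum_r\mathbf 1_{\Gamma_r}\bar V_r$. The sets $\Gamma_r$ are disjoint and $c+\lambda M\ge0$, so the hypothesis yields
\[
dM\geq-(c+\lambda M)dt-\big(f(t,V)-f(t,\bar V)\big)dt+(V-\bar V)dW
=-(c+\lambda M)dt+(V-\bar V)d\tilde W,
\]
where
\[
\tilde W:=W-\int_0^\cdot\beta(s)ds,\qquad
\beta:=\frac{f(t,V)-f(t,\bar V)}{|V-\bar V|^2}(V-\bar V)\mathbf 1_{\{V\neq\bar V\}}.
\]
Since $|\beta|\leq\gamma(1+|V|+|\bar V|)$, we have $\beta\cdot W\in BMO$. By (F2) and Girsanov's theorem, $\tilde W$ is a Brownian motion under the equivalent probability $d\tilde P=\mathcal E_T(\beta\cdot W)dP$. Thus $e^{\lambda t}M(t)+\int_0^te^{\lambda s}c(s)ds$ is a local $\tilde P$-submartingale. It is bounded, hence a submartingale. The submartingale inequality between $t$ and $T$ gives the claim.
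\end{proof}

\begin{definition}
Let $\eps\geq0$. A triple $(Y,Z,K)$ satisfying \eqref{class} and the first line of \eqref{RBSDE} is an $\eps$-solution if, for every $i$,
\[
G_i(Y)\leq\eps,\qquad\text{and}\qquad dK_i=0\ \text{ on }\{G_i(Y)<0\}.
\]
\end{definition}
The $0$-solutions are exactly the solutions of \eqref{RBSDE} in the class \eqref{class}. An $\eps$-solution is an $\eps'$-solution for every $\eps'\geq\eps$.

\begin{lemma}\label{lem:bound}
There are positive constants $R,H,C_1$, depending only on $\gamma,n,T$ and $\|\xi\|_\infty$, such that for every $\eps\geq0$, every $\eps$-solution and every $i$,
\[
|Y_i|\leq R,\qquad|h_i(t,Y)|\leq H,\qquad\|Z_i\cdot W\|_{BMO}^2\leq C_1.
\]
\end{lemma}
\begin{proof}
Consider the $2n$ pairs $(Y_i,0)$ and $(0,Y_i)$, for which $M=\max_i|Y_i|$. We have
\[
\cL Y_i-\cL0=\big(h_i(t,Y)+f(t,0)\big)dt-dK_i,\qquad|h_i(t,Y)+f(t,0)|\leq2\gamma+bM.
\]
For the pair $(Y_i,0)$, the term $-dK_i$ has the right sign. On $\{-Y_i=M\}$, $Y_i$ is a smallest component of $Y$, so $G_i(Y)\le-\kappa<0$ and $dK_i=0$. Lemma \ref{lem:max} therefore gives $M\leq R:=e^{bT}(\|\xi\|_\infty+2\gamma T)$, and we can take $H:=\gamma+bR$.

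Next, It\^o's formula, (A1) and $dK_i\geq0$ give
\[
de^{4\gamma Y_i}\geq4\gamma e^{4\gamma Y_i}\big((\gamma|Z_i|^2-H-\gamma)dt+Z_i\,dW\big).
\]
Integrating from a stopping time $\tau$ to $T$ and conditioning, we obtain the last bound:
\[
4\gamma^2e^{-4\gamma R}E\Big[\int_\tau^T|Z_i(s)|^2ds\,\Big|\,\mathcal F_\tau\Big]\leq e^{4\gamma R}\big(1+4\gamma(H+\gamma)T\big).
\]
\end{proof}

The next estimate is the heart of the proof.

\begin{proposition}\label{prop:stab}
Let $\eps_0:=\kappa e^{-16\gamma R}$. There is a constant $C_2$, depending only on $\gamma,n,T,\|\xi\|_\infty$ and $\kappa$, such that for $0<\eps\leq\eps_0$, any two $\eps$-solutions $(Y,Z,K)$ and $(\bar Y,\bar Z,\bar K)$ satisfy
\[
|Y_i-\bar Y_i|\leq C_2\eps,\qquad i=1,\ldots,n.
\]
\end{proposition}
\begin{proof}
Put $\delta:=\eps/\eps_0$ and
\[
\rho(x):=\frac{\eps}{\kappa}e^{8\gamma(R-x)},\qquad\phi(x):=x+\frac{\rho(x)}{8\gamma}.
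\]
Then $\phi'=1-\rho$ and $\phi''=8\gamma\rho$. On $[-R,R]$ we have $\eps/\kappa\leq\rho\leq\delta\leq1$, and so $0\leq\phi'\leq1-\eps/\kappa$. Since $Y_i-Y_j\leq k_{i,j}+\eps$ and $k_{i,j}\geq\kappa$ for $j\ne i$, it follows that
\begin{equation}\label{strict}
\phi(Y_i)-\phi(Y_j)\leq\Big(1-\frac\eps\kappa\Big)(k_{i,j}+\eps)<k_{i,j},\qquad j\neq i.
\end{equation}

Write $\rho_i:=\rho(Y_i)\in[0,1]$. By It\^o's formula, $\phi(Y_i)\in\mathcal B$ and
\[
\cL\phi(Y_i)=(1-\rho_i)\big(h_i(t,Y)dt-dK_i\big)
+\Big((1-\rho_i)f(t,Z_i)-f\big(t,(1-\rho_i)Z_i\big)-4\gamma\rho_i|Z_i|^2\Big)dt.
\]
By (A1),
\[
(1-\rho_i)f(t,Z_i)-f\big(t,(1-\rho_i)Z_i\big)\leq\gamma\rho_i(1+|Z_i|^2)+\gamma\rho_i(1+2|Z_i|)|Z_i|\leq\gamma\rho_i(2+4|Z_i|^2).
\]
The quadratic terms cancel, and we are left with
\begin{equation}\label{sub}
\cL\phi(Y_i)\leq\big(h_i(t,Y)+(H+2\gamma)\delta\big)dt.
\end{equation}

Now consider the $2n$ pairs $(\phi(Y_i),\bar Y_i)$ and $(\phi(\bar Y_i),Y_i)$, and let $M$ be as in Lemma \ref{lem:max}. Since $x\leq\phi(x)\leq x+\delta/(8\gamma)$ on $[-R,R]$,
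\[
\max_i|Y_i-\bar Y_i|\leq M,\qquad M(T)\leq\frac{\delta}{8\gamma}.
\]
On $\{\phi(Y_i)-\bar Y_i=M\}$, maximality and \eqref{strict} give
\[
\bar Y_i-\bar Y_j\leq\phi(Y_i)-\phi(Y_j)<k_{i,j}\qquad\text{for all }j\neq i.
\]
So on this set $G_i(\bar Y)<0$, hence $d\bar K_i=0$, and \eqref{eqL} and \eqref{sub} give
\[
\cL\phi(Y_i)-\cL\bar Y_i\leq\big((H+2\gamma)\delta+h_i(t,Y)-h_i(t,\bar Y)\big)dt\leq\big((H+2\gamma)\delta+bM\big)dt.
\]
The same holds with $Y$ and $\bar Y$ exchanged. Lemma \ref{lem:max} yields
\[
M\leq e^{bT}\Big(\frac1{8\gamma}+(H+2\gamma)T\Big)\frac{\eps}{\eps_0}=:C_2\eps.
\]
\end{proof}

\subsection{Existence}
\begin{theorem}\label{thm:exist}
Let (A1) and (A2) hold, and let $\xi\in\overline Q$ a.s. Then \eqref{RBSDE} has a solution in the class \eqref{class}, and for this solution each $K_i$ is Lipschitz in time with constant $2H$.
\end{theorem}
\begin{proof}
In Steps 1 to 3 we also assume the triangle inequality
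\begin{equation}\label{triangle}
k_{i,l}\leq k_{i,j}+k_{j,l}\qquad\text{for all }i,j,l.
\end{equation}
This already covers the setting of \cite{LZ}. Step 4 removes the assumption.

\medskip\noindent\textbf{Step 1.} We solve the penalized equation. Fix an integer $m\geq1$. The function $F_i(t,y):=h_i(t,y)-mG_i(y)^+$ is Lipschitz in $y$ for the maximum norm, with constant $L:=b+2m$. For $y\in\mathcal S_c^\infty(\mathbb R^n)$, applying (F1) to each component gives a unique $\Phi(y)=Y\in\mathcal B^n$ with
\[
\cL Y_i=F_i(t,y(t))dt,\qquad Y_i(T)=\xi_i.
\]
Give $\mathcal S_c^\infty(\mathbb R^n)$ the equivalent norm $\|y\|_*:=\|\sup_te^{2Lt}\max_i|y_i(t)|\|_\infty$. Let $Y=\Phi(y)$ and $\bar Y=\Phi(\bar y)$. Lemma \ref{lem:max}, for the pairs $(Y_i,\bar Y_i)$ and $(\bar Y_i,Y_i)$ with $\lambda=0$ and $c(t)=Le^{-2Lt}\|y-\bar y\|_*$, gives $\|Y-\bar Y\|_*\leq\frac12\|y-\bar y\|_*$. So $\Phi$ has a fixed point $Y^m$. Let $Z^m\cdot W$ be its martingale part, and put
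\[
K_i^m(t):=m\int_0^tG_i(Y^m(s))^+ds.
\]
As $Y^m$ is bounded, $(Y^m,Z^m,K^m)$ is an $\eps$-solution for some $\eps$. It therefore obeys the bounds of Lemma \ref{lem:bound}, which do not depend on $\eps$ or $m$.

\medskip\noindent\textbf{Step 2.} We show that one can take $\eps=2H/m$. Consider the $n^2$ pairs $(Y_i^m,\,Y_j^m+k_{i,j}+2H/m)$. Here $M(T)=0$, because $\xi\in\overline Q$. On the set where the pair $(i,j)$ attains the maximum $M$ and $M>0$, we have $i\neq j$ and $mG_i(Y^m)>2H$. On the same set, comparison with the pair $(i,l)$ and \eqref{triangle} give
\[
Y_j^m-Y_l^m\leq k_{i,l}-k_{i,j}\leq k_{j,l}\qquad\text{for all }l,
\]
that is, $G_j(Y^m)\leq0$. Hence, on this set,
\[
\cL Y_i^m-\cL Y_j^m=\big(h_i(t,Y^m)-h_j(t,Y^m)-mG_i(Y^m)\big)dt\leq0.
\]
Lemma \ref{lem:max} gives $M=0$. Thus $(Y^m,Z^m,K^m)$ is a $(2H/m)$-solution, and each $K_i^m$ is $2H$-Lipschitz.

\medskip\noindent\textbf{Step 3.} We pass to the limit. For $m'\geq m\geq2H/\eps_0$, Step 2 and Proposition \ref{prop:stab} give
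\begin{equation}\label{cauchy}
\|Y_i^m-Y_i^{m'}\|_{\mathcal S^\infty}\leq\frac{2HC_2}{m}.
\end{equation}
So $Y^m$ converges in $\mathcal S_c^\infty(\mathbb R^n)$ to some $Y$, with $Y(T)=\xi$ and $G_i(Y)\leq0$ for all $i$. The drift of $Y_i^m$ is at most $3H+\gamma+\gamma|Z_i^m|^2$ in absolute value. It\^o's formula for $(Y_i^m-Y_i^{m'})^2$ and Lemma \ref{lem:bound} then give
\[
E\int_0^T|Z_i^m-Z_i^{m'}|^2ds\leq4\big((3H+\gamma)T+\gamma C_1\big)\|Y_i^m-Y_i^{m'}\|_{\mathcal S^\infty}.
\]
So $Z^m$ converges in $\mathcal H^2$ to some $Z$. For each stopping time $\tau$, $\int_\tau^T|Z_i^m|^2ds\to\int_\tau^T|Z_i|^2ds$ in $L^1$, whence $\|Z_i\cdot W\|_{BMO}^2\leq C_1$.

By (A1) and the Cauchy--Schwarz inequality, $g_i(\cdot,Y^m,Z_i^m)\to g_i(\cdot,Y,Z_i)$ in $L^1(P\otimes dt)$. Define
\[
K_i(t):=Y_i(t)-Y_i(0)+\int_0^tg_i(s,Y(s),Z_i(s))ds-\int_0^tZ_i(s)dW(s),
\]
so that the first line of \eqref{RBSDE} holds. The same formula expresses $K^m$ through $(Y^m,Z^m)$. With Doob's inequality for the last term, it shows that along a subsequence $K^m\to K$ uniformly on $[0,T]$, a.s. Hence $K_i$ is non-decreasing and $2H$-Lipschitz, and \eqref{class} holds.

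Finally, fix a path on which $Y^m\to Y$ and $K^m\to K$ uniformly along this subsequence. If $G_i(Y)<0$ on a compact interval, then $G_i(Y^m)<0$ there for large $m$. So $K_i^m$ is constant on the interval, and so is $K_i$. The set $\{t:G_i(Y(t))<0\}$ is a countable union of such intervals, so $dK_i$ vanishes on it. Thus $(Y,Z,K)$ is a $0$-solution.

\medskip\noindent\textbf{Step 4.} For general costs, let $\hat k_{i,j}$ be the least value of $k_{i_0,i_1}+\cdots+k_{i_{p-1},i_p}$ over all chains $i=i_0,i_1,\ldots,i_p=j$. By (A2), for $i\neq j$ it is attained by a chain of distinct indices. The costs $\hat k$ satisfy (A2) and \eqref{triangle}. They define the same set $\overline Q$, since $\hat k\le k$ and the constraints can be summed along a chain.

Suppose that $y\in\overline Q$ and $y_i-y_j=\hat k_{i,j}$ for some $j\neq i$. Along a minimizing chain of distinct indices, the non-positive numbers $y_{i_{q-1}}-y_{i_q}-k_{i_{q-1},i_q}$ sum to zero. So the first one vanishes, and $G_i(y)=0$. Consequently, the solution given by Steps 1 to 3 for the costs $\hat k$ has $dK_i=0$ on $\{G_i(Y)<0\}$. It is therefore also a solution for the costs $k$.
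\end{proof}

\begin{remark}
Under the hypotheses of Theorem \ref{thm:exist} and \eqref{triangle}, letting $m'\to\infty$ in \eqref{cauchy} gives $\|Y^m-Y\|_{\mathcal S^\infty}=O(1/m)$. For comparison, in different settings, the rate $m^{-1}\ln m$ is proved in \cite{RZ1} for concave monotone finite-dimensional systems, and the rate $m^{-1/2}$ in \cite{JLZ} for scalar quadratic BSDEs reflected at a semimartingale obstacle.
\end{remark}

\subsection{Uniqueness}
\begin{theorem}\label{thm:unique}
Under (A1) and (A2), RBSDE \eqref{RBSDE} has at most one solution in the class \eqref{class}.
\end{theorem}
\begin{proof}
Two such solutions $(Y,Z,K)$ and $(\bar Y,\bar Z,\bar K)$ are $\eps$-solutions for every $\eps>0$, so $Y=\bar Y$ by Proposition \ref{prop:stab}. Their martingale parts then agree, that is, $Z=\bar Z$ $P\otimes dt$-a.e. The first line of \eqref{RBSDE} now gives $K=\bar K$.
\end{proof}

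\end{document}
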